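# Blending Proxy Metrics Optimally: Exact Weights, General Effect Distributions, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An A/B test can be decided by testing a weighted average of proxy metrics and a north star metric. Chou (2026) gave closed-form weights whose regret is $O(n^{-4})$ in the sample size $n$, provided that effects are Gaussian, the optimal weights are all positive, and $n$ exceeds a threshold. I remove each of these hypotheses. For every elliptical distribution of effects, the exact optimum is a nonnegative ridge regression once $n$ exceeds a computable threshold. For Gaussian effects, its penalty is the unique root of a monotone equation, and $k$ explicit corrections of Chou's penalty give regret $O(n^{-4k-4})$. Below the threshold, ridge regression earns an explicit fraction of the optimal return, at least 70% for Gaussian effects and a 5% test, and guaranteeing any larger fraction is NP-hard. For smooth distributions that may be skewed or heavy-tailed, I construct weights whose regret decays at any desired polynomial rate.

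## 1 Introduction

A north star metric records what a firm cares about, but experiments often measure it poorly. Proxy metrics are measured well but can point in the wrong direction. Chou [7] proposes launching a treatment when a convex combination $A^\top\widehat X$ of the estimated effects is significant at critical value $z$, with $A$ chosen to maximize the expected gain in the north star.

The main result there, Proposition 1 of [7], concerns the weights
$$\tilde A\propto\big(\Sigma+(1+z^2)\,2\Omega/n\big)^{-1}\Gamma .$$
Here $\Sigma$ is the covariance of the true effects, $\Gamma$ is its north star column, and $2\Omega/n$ is the sampling covariance. The result says that $\tilde A$ is within $O(n^{-2})$ of the optimum $A^*$ and has regret $O(n^{-4})$. It assumes that effects are centered Gaussian, that every coordinate of $A^*$ is positive, and that
$$n\ge \underline n(A^*),\qquad \underline n(A):=(z^2-1)\frac{2A^\top\Omega A}{A^\top\Sigma A}.\tag{1}$$

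This leaves three questions open:

1. Can the global optimum be found exactly, even when some weights are zero?
2. What can be guaranteed when (1) fails?
3. What should replace $\tilde A$ when effects are not Gaussian?

I answer all three, as summarized below. None of the new results assumes an interior optimum.

| Effects | Result of [7] | This paper |
|---|---|---|
| Gaussian, (1) holds | Regret $O(n^{-4})$ for interior $A^*$ | Exact and unique optimum; regret $O(n^{-4k-4})$ after $k$ corrections; a dimension-free finite-sample bound (Proposition 2) |
| Gaussian, (1) fails | No guarantee | The best approximation ratio attainable in polynomial time, unless P = NP (Propositions 1, 2, 4) |
| Elliptical | Simulations for Student's $t_3$ | Exact optimum on a one-parameter path above a threshold, and an explicit ratio at every $n$ (Proposition 1) |
| Smooth density | No guarantee | Regret $O(n^{-2^{k+1}})$ after $k$ steps, or $O(n^{-2^{k+2}})$ under symmetry (Proposition 3) |

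Non-Gaussian effects require different weights. The regret of $\tilde A$ can be of order $n^{-2}$ for Student effects, and of order $n^{-1}$ for effects that are not centered.

## 2 Related Literature

The closest work is [7], which adopts the return objective of [3, 17]. I take from it the model, the description of $\tilde A$ as a constrained quadratic minimizer, and the Gaussian fixed-point equation, which appears there as a necessary condition at an interior optimum. Tripuraneni et al. [18] maximize the correlation between a blend and the north star by convex quadratic programming. This corresponds to the Gaussian problem with $z=0$. Recent papers on aggregating outcomes [12] and ranking proxies [15] use other criteria. I know of no earlier strengthening of the result in [7].

Several of my tools are classical. Elliptical laws reduce portfolio problems to a few summary statistics [6, 14]. Geoffrion [9] optimizes a monotone function of two criteria along a path of weighted sums. The return studied here need not be monotone, and Propositions 1 and 4 measure exactly what this costs. The gadget in Appendix A follows the reductions from two-prover games to quadratic programming in [4, 8]; see also [5]. Proposition 3 uses the constrained Newton method [13] and the idea that the density at the decision boundary governs large-sample behavior [3, 10].

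## 3 Methodology

### 3.1 Framework and Notation

Let $X=(P,Y)\in\mathbb R^{m+1}$ collect the true effects on $m$ proxies and the north star, with $\mathbb E|Y|<\infty$. The estimates satisfy $\widehat X\mid X\sim\mathcal N(X,\Omega_n)$, where $\Omega_n:=2\Omega/n$ is positive definite. Let $e$ be the north star's coordinate vector, and put $u(A):=A^\top\Omega_nA$. For fixed $z\ge0$, the return is
$$R(A):=\mathbb E\Big[Y\mathbf 1\big\{A^\top\widehat X>z\sqrt{u(A)}\big\}\Big]=\mathbb E\Big[Y\,\Phi\big(A^\top X/\sqrt{u(A)}-z\big)\Big].$$

The return is continuous, so it attains a maximum $R^*$ on the simplex. The *regret* of $A$ is $R^*-R(A)$. Since $R$ is invariant to positive scaling, I normalize weights as convenient. The *error* of $A$ is its distance from the optimum after both are rescaled to the simplex.

Call $X$ *elliptical* if $X=\Sigma^{1/2}V$, where $\Sigma\succ0$ and $V$ is spherically symmetric with $0<\mathbb E|V|<\infty$. The variance may be infinite. Write $\xi:=V_1$ and $\Gamma:=\Sigma e$, and define
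$$s(A):=A^\top\Sigma A,\qquad x(A):=\sqrt{s(A)/u(A)},$$
$$g(x):=\mathbb E[\xi\,\Phi(x\xi-z)],\qquad h(x):=g(x)/x .$$
Thus $x(A)$ is the signal-to-noise ratio of the blend. We have $g(0)=0$ and, by the symmetry of $\xi$,
$$g'(x)=\mathbb E[\xi^2\phi(x\xi-z)]=\phi(z)\,\mathbb E\big[\xi^2e^{-x^2\xi^2/2}\cosh(zx\xi)\big]>0\qquad(x>0).\tag{2}$$

By spherical symmetry, $A^\top X$ is distributed as $\sqrt{s(A)}\,\xi$, and $\mathbb E[Y\mid A^\top X]=(\Gamma^\top A/s(A))\,A^\top X$. Hence $R(A)=\Gamma^\top A\,g(x(A))/\sqrt{s(A)}$. Only blends with $\Gamma^\top A>0$ have positive returns, so it suffices to maximize
$$R(A)=\frac{g(x(A))}{\sqrt{s(A)}}=\frac{h(x(A))}{\sqrt{u(A)}}\quad\text{over}\quad\mathcal K:=\{A\ge0:\Gamma^\top A=1\}.\tag{3}$$

### 3.2 Choosing Optimal Weights for Elliptical Effects

Define the *ridge path* by
$$A_\lambda:=\arg\min_{A\in\mathcal K}\{s(A)+\lambda u(A)\}\quad(0\le\lambda<\infty),\qquad A_\infty:=\arg\min_{A\in\mathcal K}u(A).$$
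Write $s_\lambda,u_\lambda,x_\lambda$ for the values at $A_\lambda$. The path starts at $A_0\propto e$ and ends at the least noisy blend $A_\infty$, which does not depend on $n$. If $(\Sigma+\lambda\Omega_n)^{-1}\Gamma\ge0$, then $A_\lambda$ is proportional to this vector. I therefore set $\tilde A:=A_{1+z^2}$, which extends the definition in [7] to the case where sign constraints bind.

**Lemma 1.** *The path is continuous on $[0,\infty]$. Along it, $s_\lambda$ and $x_\lambda$ are nondecreasing and $u_\lambda$ is nonincreasing. For $0<\lambda\le\lambda'<\infty$ and $A\in\mathcal K$,*
$$\sqrt{u(A)}\,\big(x_\lambda x(A)+\lambda\big)\ge\sqrt{u_\lambda}\,(x_\lambda^2+\lambda),\tag{4}$$
$$1\le x_{\lambda'}/x_\lambda\le\lambda'/\lambda.\tag{5}$$

*Proof.* The objective $(s+\lambda u)/(1+\lambda)$ is uniformly strongly convex, and its coefficients are continuous on $[0,\infty]$. This gives continuity. Comparing the optimality inequalities at two penalties gives monotonicity.

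The first-order condition at $A_\lambda$ is $A^\top(\Sigma+\lambda\Omega_n)A_\lambda\ge s_\lambda+\lambda u_\lambda$. Applying Cauchy–Schwarz to each of the two inner products gives (4).

Finally, apply (4) at $\lambda$ with $A=A_{\lambda'}$, and at $\lambda'$ with $A=A_\lambda$. The product of the two inequalities simplifies to $(x_{\lambda'}-x_\lambda)(\lambda'x_\lambda-\lambda x_{\lambda'})\ge0$, which gives (5). ∎

Let $x_c$ be the least $x\ge0$ such that $h$ is nonincreasing on $(x,\infty)$. It depends only on $z$ and the law of $\xi$. Set
$$n_c:=x_c^2\,\frac{2A_\infty^\top\Omega A_\infty}{A_\infty^\top\Sigma A_\infty},\qquad \rho(x):=\frac{h(x)}{\max_{y\ge x}h(y)}.$$
The maximum exists because $h$ is positive, continuous, and tends to zero at infinity. Note that $n\ge n_c$ is equivalent to $x_\infty\ge x_c$.

**Proposition 1.** *Let $X$ be elliptical.*

1. *For every $n$, $\ \max_\lambda R(A_\lambda)\ge\rho(x_\infty)R^*$.*
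2. *The threshold $n_c$ is finite, and it is zero if $z\le1$. If $n\ge n_c$, every optimal blend lies on the ridge path.*
3. *For $\eta\in(0,1)$, let $\lambda_-:=\eta x_0^2$ and $\lambda_+:=\operatorname{tr}(\Omega_n^{-1}\Sigma)/\eta^2$. Form a grid from $\infty$ and the penalties $\lambda_-(1+\eta)^j$, $j\ge0$, up to the first one exceeding $\lambda_+$. Some grid point earns at least $(1-\eta)\max_\lambda R(A_\lambda)$.*

*Proof.* Take $A\in\mathcal K$ off the path. There are three cases.

* If $x(A)<x_0$, then $s(A)\ge s_0$ and (2) give $R(A)<R(A_0)$.
* If $x_0\le x(A)\le x_\infty$, choose $\lambda$ with $x_\lambda=x(A)$. The pair $(s(A),u(A))$ is then a multiple of $(s_\lambda,u_\lambda)$. The factor exceeds one because $A_\lambda$ is the unique minimizer of its objective. By (3), $R(A)<R(A_\lambda)$.
* If $x(A)>x_\infty$, then $u(A)>u_\infty$ and (3) give $R(A)<R(A_\infty)/\rho(x_\infty)$.

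This proves item 1. It also shows that every optimum is on the path when $\rho(x_\infty)=1$, which holds if $n\ge n_c$.

As $x\to\infty$, dominated convergence gives $g(x)\to\mathbb E\xi_+>0$ and $xg'(x)=\mathbb E[\xi\cdot x\xi\,\phi(x\xi-z)]\to0$. Thus $h'=(xg'-g)/x^2$ is eventually negative, and $x_c<\infty$. If $z\le1$, then $e^{-t^2/2}\cosh(zt)$ is nonincreasing for $t\ge0$, because $z\tanh(zt)\le t$. By (2), $g$ is concave, so $h$ is nonincreasing. This proves item 2.

For $\lambda'\ge\lambda$, Lemma 1 and (3) give $R(A_{\lambda'})\ge\sqrt{s_\lambda/s_{\lambda'}}\,R(A_\lambda)$. It remains to find, for each $\lambda$, a grid point $\lambda'\ge\lambda$ with $\sqrt{s_\lambda/s_{\lambda'}}\ge1-\eta$.

* If $\lambda\le\lambda_-$, take $\lambda'=\lambda_-$. Then $s_{\lambda'}\le s_0+\lambda_-u_0\le(1+\eta)s_\lambda$.
* If $\lambda_-<\lambda<\lambda_+$, take the next grid point. By (5), $\sqrt{s_{\lambda'}/s_\lambda}\le x_{\lambda'}/x_\lambda\le1+\eta$.
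* If $\lambda\ge\lambda_+$, take $\lambda'=\infty$ and put $d=A_\lambda-A_\infty$. Optimality of $A_\infty$ and of $A_\lambda$ gives $u(d)\le u_\lambda-u_\infty\le s_\infty/\lambda$. Hence $s(d)\le\operatorname{tr}(\Omega_n^{-1}\Sigma)\,u(d)\le\eta^2s_\infty$, and the triangle inequality finishes the proof. ∎

Above the threshold, a nonconvex problem in $m$ variables thus reduces to a search over one penalty. The candidate blends are the same for every tail shape and every significance level. Those inputs determine only which candidate is best.

### 3.3 Exact Weights and Faster Approximations for Gaussian Effects

For Gaussian effects, the best penalty solves a scalar equation. Define
$$\kappa(x):=\frac{1+x^2-z^2}{1+(1+z^2)x^2},\qquad \Lambda(x):=\frac1{\kappa(x)}=1+z^2+\frac{z^4}{1+x^2-z^2}.$$
Let $\tilde x:=x(\tilde A)$. When $\tilde x^2>z^2-1$, that is, when $n>\underline n(\tilde A)$, also define
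$$\lambda_0:=1+z^2,\qquad\lambda_{k+1}:=\Lambda(x_{\lambda_k}),\qquad\delta:=\frac{z^4}{(1+z^2)(1+\tilde x^2-z^2)}.$$

**Proposition 2.** *Let $X\sim\mathcal N(0,\Sigma)$.*

1. *We have $n_c=\max\{0,\underline n(A_\infty)\}$, and an optimum satisfies (1) if and only if $n\ge n_c$. If $n<n_c$, then*
$$\rho(x_\infty)=\sqrt{te^{1-t}}>z\,e^{(1-z^2)/2},\qquad t=z^2/(1+x_\infty^2).$$
2. *If $n\ge n_c$, the equation $1/\lambda=\kappa(x_\lambda)$ has exactly one root $\lambda^*\in[1+z^2,\infty]$, and $A_{\lambda^*}$ is the unique optimal blend.*
3. *Fix $\Sigma$, $\Omega$ and $k\ge0$. As $n\to\infty$, the blend $A_{\lambda_k}$ has error $O(n^{-2k-2})$ and regret $O(n^{-4k-4})$.*
4. *Suppose that $n>\underline n(\tilde A)$, and that $k=0$ or $\delta\le1/2$. Then, for all $m$, $\Sigma$ and $\Omega$,*
$$1-\frac{R(A_{\lambda_k})}{R^*}\le\frac{(1+z^2)\,\delta^2}{2\tilde x^2}\,(2\delta)^{2k}.\tag{6}$$

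*Proof.* Put $q=u/(s+u)=1/(1+x^2)$. Gaussian integration by parts gives $h(x)=\sqrt q\,\phi(z\sqrt q)$, so $2\pi h^2=qe^{-z^2q}$. This increases in $q$ while $z^2q<1$ and decreases afterwards. Therefore $x_c^2=(z^2-1)_+$, and the formulas for $n_c$ and $\rho$ follow. The lower bound on $\rho$ holds because $1<t<z^2$.

*A quadratic minorant.* On $\mathcal K$ we have $R=(2\pi G)^{-1/2}$, where $G:=(s+u)e^{z^2q}$. Fix $B\in\mathcal K$, and put $t_B=z^2q(B)$ and $\kappa_B=\kappa(x(B))$. Then $\kappa_B=(1-t_B)/(1-t_B+z^2)$. The tangent bound $e^y\ge e^{t_B}(1+y-t_B)$ gives
$$G(A)\ge e^{t_B}(1-t_B+z^2)\,\big[u(A)+\kappa_Bs(A)\big],\quad\text{with equality at }A=B.\tag{7}$$
The factor before the bracket is positive.

*Item 2.* The function $\kappa$ is nondecreasing and at most $1/(1+z^2)$. So $1/\lambda-\kappa(x_\lambda)$ is continuous, strictly decreasing, and nonnegative at $1+z^2$. At $\infty$ it equals $-\kappa(x_\infty)\le0$. It therefore has exactly one root. For $B=A_{\lambda^*}$, the bracket in (7) is uniquely minimized over $\mathcal K$ at $B$, and hence so is $G$.

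*The equivalence in item 1.* Condition (1) says that $\kappa(x(A^*))\ge0$. If $n\ge n_c$, this follows from item 2. Conversely, let $B$ be an optimum with $\kappa_B\ge0$. The two sides of (7) touch at $B$, so their gradients agree there. Thus $B$ satisfies the first-order condition for minimizing the convex function $u+\kappa_Bs$ over $\mathcal K$. It follows that $B=A_{1/\kappa_B}$, and so $x_\infty^2\ge x(B)^2\ge z^2-1$.

*A bound used for items 3 and 4.* Write $\lambda=\lambda_k$, $\lambda'=\lambda_{k+1}$ and $W=s+\lambda'u$. Taking $B=A_\lambda$ in (7) gives
$$\big(R^*/R(A_\lambda)\big)^2\le W(A_\lambda)/W(A_{\lambda'}).\tag{8}$$

*Item 3.* The path depends on the penalty and on $n$ only through $\tau=2\lambda/n$, so write it as $\mathsf A(\tau)$. With $d=\mathsf A(\tau)-\mathsf A(\tau')$, adding the two first-order conditions gives
$$d^\top(\Sigma+\tau\Omega)d\le(\tau'-\tau)\,d^\top\Omega\,\mathsf A(\tau').$$
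Hence $\mathsf A$ is Lipschitz on $[0,1]$. It follows that $x_\lambda^2/n$ is a Lipschitz function of $\tau$ that is bounded away from zero.

On $[1+z^2,2+z^2]$, the map $\lambda\mapsto\Lambda(x_\lambda)$ therefore equals $1+z^2+O(n^{-1})$ and has Lipschitz constant $O(n^{-2})$. Its fixed point is $\lambda^*$. Thus $\lambda_k-\lambda^*=O(n^{-2k-1})$, and the error is $O(n^{-2k-2})$. Since $A_\lambda$ minimizes $s+\lambda u$,
$$W(A_\lambda)-W(A_{\lambda'})\le(\lambda'-\lambda)(u_\lambda-u_{\lambda'})=O(n^{-2k-1})\,O(n^{-2k-3}).$$
Together with $W\ge s_0$ and $R^*\le\mathbb E|Y|$, inequality (8) gives the regret bound.

*Item 4.* Apply (4) with $A=A_{\lambda'}$, and use $(x_\lambda x+\lambda)^2\le(x_\lambda^2+\lambda^2/\lambda')(x^2+\lambda')$. This yields
$$\frac{W(A_\lambda)}{W(A_{\lambda'})}\le\frac{(x_\lambda^2+\lambda')(x_\lambda^2+\lambda^2/\lambda')}{(x_\lambda^2+\lambda)^2}=1+D,\qquad D:=\frac{x_\lambda^2(\lambda'-\lambda)^2}{\lambda'(x_\lambda^2+\lambda)^2}.$$
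With $\ell_k:=|\log(\lambda_{k+1}/\lambda_k)|$, we have $D\le(\lambda/x_\lambda^2)\,4\sinh^2(\ell_k/2)$.

Because $\Lambda$ is nonincreasing on $[\tilde x,\infty)$, every iterate satisfies $\lambda_0\le\lambda_k\le\lambda_1=(1+\delta)\lambda_0$ and $x_{\lambda_k}\ge\tilde x$. For $x\ge\tilde x$,
$$\left|\frac{d\log\Lambda}{d\log x}\right|=\frac{2z^4x^2}{(1+x^2-z^2)(1+(1+z^2)x^2)}\le2\delta .$$
By (5), it follows that $\ell_k\le(2\delta)^k\ell_0$. Since $(2\delta)^k\le1$, convexity of $\sinh$ on $[0,\infty)$ gives
$$4\sinh^2(\ell_k/2)\le(2\delta)^{2k}\,4\sinh^2(\ell_0/2)=(2\delta)^{2k}\,\delta^2/(1+\delta).$$
Hence $D\le\lambda_0\delta^2(2\delta)^{2k}/\tilde x^2$. Now (8) and $1-(1+D)^{-1/2}\le D/2$ give (6). ∎

The case $k=0$ of item 3 is the result of [7] without interiority. One correction of the penalty improves the regret to $O(n^{-8})$. Item 1 replaces condition (1), which involves the unknown optimum, with an equivalent threshold that is computed once for all $n$. Item 4 has no hidden constants. Appendix B shows that for $k=0$ it is asymptotically sharp, including the constant.

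### 3.4 Choosing Weights for General Effect Distributions

Now drop ellipticity. Suppose that $X$ has a density $f(p,y)$ that is four times continuously differentiable in $y$, with
$$f_0:=\int f(p,0)\,dp>0,\qquad\int(1+|p|)^{j+1}\sup_y\big|\partial_y^j(yf(p,y))\big|\,dp<\infty\quad(0\le j\le4).\tag{9}$$
A multivariate $t_\nu$ density with any location satisfies $|\partial_y^j(yf)|=O((1+|(p,y)|)^{-\nu-m-j})$. So (9) covers Gaussian laws, Student laws with $\nu>1$, and all finite mixtures of them.

The weights will depend on three *local* moments at $Y=0$:
$$\mu:=\frac1{f_0}\int p\,f(p,0)\,dp,\quad M:=\frac1{f_0}\int pp^\top f(p,0)\,dp,\quad\beta:=\frac1{f_0}\int p\,\partial_yf(p,0)\,dp.$$
The matrix $M$ is positive definite because it is the second moment of a density on $\mathbb R^m$. Put $\sigma_n^2:=e^\top\Omega_ne$, and let $A^{[0]}$ solve the convex quadratic program
$$\min_{A=(a,a_Y)\ge0,\ \ \beta^\top a+a_Y=1}\ \ a^\top Ma+(1+z^2)A^\top\Omega_nA-2z\sigma_n\,\mu^\top a.\tag{10}$$

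To refine these weights, rescale $A^{[k]}$ to the form $(b_k,1)$. Let $b_{k+1}$ maximize, over $b\ge0$, the second-order Taylor polynomial of $b\mapsto R(b,1)$ at $b_k$, and set $A^{[k+1]}:=(b_{k+1},1)$.

**Proposition 3.** *Assume (9). Let $r=2$ if $f(-p,-y)=f(p,y)$ for all $(p,y)$, and let $r=1$ otherwise.*

1. *Fix $k\ge0$. For large $n$, the optimal blend is unique and $A^{[k]}$ is well defined. Its error is $O(n^{-r2^k})$ and its regret is $O(n^{-r2^{k+1}})$.*
2. *For centered Gaussian effects, $A^{[0]}\propto\tilde A$. For centered $t_\nu$ effects with $\nu>2$ and covariance $\Sigma$,*
$$A^{[0]}\propto A_\lambda,\qquad\lambda=(1+z^2)\frac{\nu-1}{\nu-2}.$$
3. *Suppose that $X$ has a finite covariance matrix and that $\tilde A$ is computed from it. If $z\mu$ has a positive coordinate, the regret of $\tilde A$ is at least of order $n^{-1}$. In the Student case of item 2, if $\Omega_{YY}\beta-\Omega_{PY}$ has a positive coordinate, it is at least of order $n^{-2}$.*

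*Proof. Step 1: expand the loss.* Define
$$H(b,t):=\mathbb EY_+-\mathbb E[Y\mathbf 1\{Y+b^\top P>t\}]=\int\!\!\int_0^{t-b^\top p}yf(p,y)\,dy\,dp.$$
Let $\epsilon=n^{-1/2}$, $w(b)=\sqrt{2(b,1)^\top\Omega(b,1)}$ and $U\sim\mathcal N(z,1)$. Then
$$R(b,1)=\mathbb EY_+-L(b,\epsilon),\qquad L(b,\epsilon):=\mathbb E\,H\big(b,\epsilon w(b)U\big).$$
By (9), $H$ has bounded continuous derivatives up to order five. Hence $L$ is $C^5$ on $\mathbb R^m\times\mathbb R$. At the origin, $H$ and its gradient vanish, and
$$H_{bb}=f_0M,\qquad H_{bt}=-f_0\mu,\qquad H_{tt}=f_0,\qquad H_{btt}=-2f_0\beta.$$

We have $\mathbb EU=z$, $\mathbb EU^2=1+z^2$, $\epsilon w(0)=\sigma_n$ and $\epsilon^2w(0)\nabla w(0)=(\Omega_n)_{PY}$. Taylor's theorem therefore gives
$$\nabla_bL(0,\epsilon)=\mathbb E\big[H_b(0,\sigma_nU)+H_t(0,\sigma_nU)\,\epsilon U\nabla w(0)\big]=-f_0c_n+O(\epsilon^3),$$
where
$$c_n:=z\sigma_n\mu+(1+z^2)\big(\sigma_n^2\beta-(\Omega_n)_{PY}\big).$$
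Also, $\nabla_b^2L(0,\epsilon)=f_0M+O(\epsilon)$.

If $f$ is symmetric, then $\mu=0$ and $H(b,-t)=H(b,t)$. In that case $L$ is even in $\epsilon$, and the two remainders improve to $O(\epsilon^4)$ and $O(\epsilon^2)$. In both cases, $c_n=O(\epsilon^r)$ and
$$\nabla_bL(b,\epsilon)=f_0(Mb-c_n)+O(\epsilon^{2r})\quad\text{whenever }b=O(\epsilon^r).\tag{11}$$

*Step 2: locate the global optimum.* Let $A$ be a limit point, as $n\to\infty$, of optimal blends on the simplex. Since $R(e)\to\mathbb EY_+$ and $X$ has a density, dominated convergence gives $\mathbb E[Y\mathbf 1\{A^\top X>0\}]=\mathbb EY_+$. So $A^\top X$ and $Y$ have the same sign almost surely. The same is then true of $(e+\tau A)^\top X$ for every $\tau>0$, so $H(\tau A_P/(1+\tau A_Y),0)=0$. Since $H(b,0)=\tfrac12f_0b^\top Mb+o(|b|^2)$, this forces $A=e$.

For small $\epsilon$, the function $L(\cdot,\epsilon)$ is $c$-strongly convex on a fixed ball around zero, with $c>0$ independent of $\epsilon$. For large $n$, all optima lie in this ball. Hence there is only one, say $(b^*,1)$.

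*Step 3: bound the error and regret.* Call a point $b\ge0$ in the ball *$\Delta$-stationary* if there is a vector $\zeta\ge0$ with $\zeta^\top b=0$ and $|\nabla_bL(b,\epsilon)-\zeta|\le\Delta$. For such a point, strong convexity gives
$$0\le L(b,\epsilon)-L(b^*,\epsilon)\le\Delta|b-b^*|-\tfrac c2|b-b^*|^2.$$
Its error is therefore $O(\Delta)$ and its regret is $O(\Delta^2)$.

Substitute $a_Y=1-\beta^\top a$ in (10). Up to a constant, the objective becomes $a^\top M_na-2c_n^\top a$, with $M_n=M+O(\epsilon^2)$. Comparison with $a=0$ shows that the minimizer is $O(\epsilon^r)$, so the constraint $a_Y\ge0$ is slack. The vector $\zeta=f_0(M_na-c_n)$ thus satisfies $\zeta\ge0$ and $\zeta^\top a=0$. Since $b_0=a/(1-\beta^\top a)=a+O(\epsilon^{2r})$, equation (11) shows that $b_0$ is $O(n^{-r})$-stationary.

Suppose that $b_k$ is $\Delta$-stationary, and let $d=b_{k+1}-b_k$. Comparing the quadratic model of $L$ at $d$ and at zero gives $-\Delta|d|+\frac c2|d|^2\le0$, so $|d|\le2\Delta/c$. The gradient of that model at $b_{k+1}$ is nonnegative and orthogonal to $b_{k+1}$. It differs from $\nabla_bL(b_{k+1},\epsilon)$ by $O(|d|^2)$. Hence $b_{k+1}$ is $O(\Delta^2)$-stationary. Each iterate is $o(1)$ and so stays in the ball. Induction proves item 1.

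*Step 4: specialize.* For centered Gaussian or Student effects, $\mu=0$ and $(\beta,1)=\Gamma/\Sigma_{YY}$. The conditional law of $P$ given $Y=0$ gives
$$M=\omega\,(\Sigma_{PP}-\Sigma_{PY}\Sigma_{YP}/\Sigma_{YY}),$$
where $\omega=1$ in the Gaussian case and $\omega=(\nu-2)/(\nu-1)$ in the Student case. On the feasible set of (10), $a^\top Ma=\omega(s(A)-\Sigma_{YY})$. This proves item 2.

By strong convexity, the regret at $b$ is at least $\frac c2|b-b^*|^2$. By Step 3, $b^*/\epsilon^r$ converges to the minimizer of $v^\top Mv-2\bar c^\top v$ over $v\ge0$, where $\bar c=\lim c_n/\epsilon^r$. This minimizer is nonzero whenever $\bar c$ has a positive coordinate.

Write $\tilde A\propto(\tilde b,1)$. Applying Step 3 to the centered Gaussian law with the same covariance shows that $n\tilde b$ converges. In the first case of item 3, $|b^*|\asymp n^{-1/2}$, so $|\tilde b-b^*|\asymp n^{-1/2}$. In the second, $\lim nb^*=\omega^{-1}\lim n\tilde b\ne0$, so $|\tilde b-b^*|\asymp n^{-1}$. ∎

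Program (10) thus attains the rates of [7] for every symmetric density satisfying (9). One refinement attains them without symmetry. In a large experiment, what matters is how the proxies behave among treatments whose north star effect is near zero. The global covariance determines this behavior for centered Gaussian effects, but it does not do so in general.

### 3.5 Implications for Small Experiments

Convex quadratic programs with rational data can be solved exactly in polynomial time [11]. Proposition 1 therefore gives a polynomial-time blend with return at least $(1-\eta)\rho(x_\infty)R^*$, for any fixed $\eta>0$. The only proviso is that $g$ can be evaluated efficiently to a given relative accuracy, as it can for Gaussian effects. The factor $\rho$ cannot be improved at any signal-to-noise ratio.

**Proposition 4.** *Fix $z$. In every dimension, let $V$ be a standard Gaussian vector times an independent positive scalar with a fixed law of finite mean. Fix $x>0$ with $x^2$ rational, and a constant $\theta$ with $\rho(x)<\theta\le1$. Unless P = NP, no polynomial-time algorithm maps every rational positive definite pair $(\Sigma,\Omega_n)$ with $x_\infty=x$ to a rational blend with $R(A)\ge\theta R^*$.*

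*Proof.* Fix a small rational $\gamma>0$. Appendix A shows that, for rational positive definite quadratic forms $B$ and $C$, it is NP-hard to distinguish the following cases.

* **Yes:** $B(v)\ge C(v)/2$ for some nonzero $v\ge0$.
* **No:** $B(v)\le2\gamma C(v)$ for all $v\ge0$.

Set $\Sigma=\operatorname{diag}(B/(2\gamma),1)$ and $\Omega_n=x^{-2}\operatorname{diag}(C,1)$. Then $\mathcal K=\{(v,1):v\ge0\}$, $A_\infty=e$ and $x_\infty=x$. Since $s\ge1$ on $\mathcal K$, any blend with $R(A)>g(x)$ has $x(A)>x$. In the No case, every blend has $x(A)\le x$.

In the Yes case, let $J=B(v)/(2\gamma C(v))\ge1/(4\gamma)$. Let $y>x$ attain the maximum in the definition of $\rho(x)$, and put $\chi=y^2/x^2$. For $\gamma<1/(4\chi)$, rescale $v$ so that $C(v)=c:=(\chi-1)/(J-\chi)$. The blend $A=(v,1)$ then has $x(A)^2=x^2(1+Jc)/(1+c)=y^2$. By (3),
$$R^*\ge\frac{x\,h(y)}{\sqrt{1+c}}=\frac{g(x)}{\rho(x)\sqrt{1+c}}.$$

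Since $c=O(\gamma)$, a sufficiently small constant $\gamma$ ensures that $\theta R^*>g(x)$. The algorithm's output then satisfies $x(A)^2>x^2$ in the Yes case and only in that case. This inequality can be checked in rational arithmetic. ∎

For Gaussian effects, $\rho(x_\infty)<1$ exactly when $n<n_c$. Condition (1) is therefore a computational boundary. Where it holds, one monotone equation gives the optimum. At any fixed ratio $n/n_c<1$, beating the ridge path's guarantee is NP-hard.

## 4 Numerical Illustration

Take the simulation parameters of [7]:
$$\Sigma=\begin{bmatrix}1&0.08\\0.08&0.01\end{bmatrix},\qquad\Omega=\begin{bmatrix}25&8\\8&16\end{bmatrix},\qquad z=1.645.$$
With $\tau=2\lambda/n$, the path is $A_\lambda\propto(1.2\tau,\ (0.0036-0.39\tau)_+)$. So $A_\infty$ uses the proxy alone, and for Gaussian effects $n_c=50(z^2-1)\approx85$. The guarantee that holds for every $n$ and all covariance matrices is $ze^{(1-z^2)/2}\approx0.701$.

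At $n=1000$, we have $\tilde x^2\approx19.2$ and $\delta\approx0.113$. One correction raises the penalty from $3.71$ to $4.12$ and the proxy weight from $0.926$ to $0.963$. Bound (6) certifies a relative regret below $1.3\times10^{-3}$ before the correction and below $7\times10^{-5}$ after it.

For $t_3$ effects with the same covariance, Proposition 3 doubles the large-sample penalty. At $n=20{,}000$, this raises the prescribed proxy weight from $0.11$ to $0.21$.

## 5 Conclusion

The formula of [7] is one point on a path of nonnegative ridge regressions. For elliptical effects, that path contains the exact optimum above a computable sample size. For Gaussian effects and their scale mixtures, its guarantee at smaller sample sizes cannot be improved in polynomial time unless P = NP. Beyond elliptical laws, local moments at $Y=0$ take the place of the covariance matrix.

The results have three limits. First, as in Proposition 1 of [7], the law of the effects is treated as known, and local moments may be harder to estimate than covariances. Second, Proposition 3 is asymptotic, with constants that depend on the density. Third, the hard instances in Proposition 4 use many proxies that are uncorrelated with the north star, so they do not rule out exact optimization for a small or structured set of proxies.

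## Appendix A. Comparing Two Quadratic Forms on the Orthant Is Hard

I use the following consequence of the PCP and parallel repetition theorems [1, 2, 16]. A *label cover* instance is a bipartite graph with edge set $E$, together with a set $\mathcal R_{ab}\subseteq[K]^2$ of permitted label pairs for each edge $ab$. For every $\gamma>0$ there is a $K$ for which it is NP-hard to distinguish two cases: some labeling of the vertices satisfies all edges, or every labeling satisfies at most a $\gamma$ fraction of them.

Given an instance, let $v=(\pi,p,t)\in\mathbb R^m$ have a coordinate $\pi_{ab}(i,j)$ for each edge and permitted pair, a coordinate $p_a(i)$ for each vertex and label, and one further coordinate $t$. Let $Tv$ list all residuals of the forms
$$\sum_j\pi_{ab}(i,j)-p_a(i),\qquad\sum_i\pi_{ab}(i,j)-p_b(j),\qquad\sum_ip_a(i)-t,$$
where the last is taken over the vertices on both sides. Define the positive definite forms
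$$B(v)=\frac{|\pi|^2}{|E|}+\frac{\gamma|v|^2}m,\qquad C(v)=t^2+(K+1)^2|Tv|^2+\frac{|v|^2}m .$$

Suppose that some labeling satisfies all edges. Its indicator vector, with $t=1$, has $Tv=0$, $B(v)\ge1$ and $C(v)\le2$. This is the Yes case.

Suppose instead that every labeling satisfies at most a $\gamma$ fraction. Take any $v\ge0$, and put $\bar p_a(i)=p_a(i)+|Tv|$ and $S=t+(K+1)|Tv|$. Every residual is at most $|Tv|$ in absolute value, so
$$\pi_{ab}(i,j)^2\le\bar p_a(i)\,\bar p_b(j),\qquad\sum_i\bar p_a(i)\le S.$$
If $S=0$, then $\pi=0$. Otherwise, label the vertices independently, giving vertex $a$ label $i$ with probability at least $\bar p_a(i)/S$. The expected fraction of satisfied edges is at least $|\pi|^2/(|E|S^2)$. In either case,
$$|\pi|^2/|E|\le\gamma S^2\le2\gamma\big(t^2+(K+1)^2|Tv|^2\big).$$
Hence $B(v)\le2\gamma C(v)$, which is the No case. ∎

## Appendix B. The Finite-Sample Bound for $\tilde A$ Is Asymptotically Sharp

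Fix $z>0$ and let $\lambda=1+z^2$. For $k=0$, the right side of (6) is $(1+o(1))\,z^8/(2\lambda\tilde x^6)$ as $\tilde x\to\infty$. I show that two proxies suffice to attain this.

Given $\tilde x,y,\eta>0$, put $c=(\tilde x^2+\lambda)/(\tilde xy+\lambda)$, $a=(\tilde x,cy)^\top$ and $b=(1,c)^\top$. Set
$$\Sigma_{PP}=aa^\top+\eta e_2e_2^\top,\qquad(\Omega_n)_{PP}=bb^\top+\eta e_2e_2^\top,\qquad\Sigma_{PY}=(1,1)^\top.$$
Both proxy blocks are positive definite. Choose $\Sigma_{YY}$ large enough that $\Sigma\succ0$. Next set $(\Omega_n)_{PY}=(t,0)^\top$, where $1+\lambda t=(\tilde x^2+\lambda)\Sigma_{YY}$. Finally, choose $(\Omega_n)_{YY}$ large enough that $\Omega_n\succ0$.

Then $(\Sigma+\lambda\Omega_n)e_1=(\tilde x^2+\lambda)\Gamma$. So $\tilde A=e_1$, and its signal-to-noise ratio is $\tilde x$. As $\eta\to0$, formula (3) gives
$$\frac{R(e_2)}{R(e_1)}\to\frac{(\tilde xy+\lambda)h(y)}{(\tilde x^2+\lambda)h(\tilde x)}=\exp\big\{\psi(1/y)-\psi(1/\tilde x)\big\},$$
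where
$$\psi(w):=\log(1+\lambda w/\tilde x)-\tfrac12\log(1+w^2)-\frac{z^2w^2}{2(1+w^2)}.$$

Direct expansion gives $\psi'(1/\tilde x)=-z^4\tilde x^{-3}+O(\tilde x^{-5})$, and $\psi''=-\lambda+O(\tilde x^{-2})$ on $[0,1/\tilde x]$. Choose $1/y=1/\tilde x-z^4/(\lambda\tilde x^3)$. The exponent is then $(1+o(1))\,z^8/(2\lambda\tilde x^6)$. Taking $\eta$ small enough, the relative regret of $\tilde A$ matches (6) to leading order. ∎
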